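# How Much Extra Disturbance Can a Budget of Average Constraint Violations Absorb?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive controllers that limit the fraction of state-constraint violations to $\alpha$ for every disturbance sequence usually rely on a robust controlled invariant (RCI) set, although such a set already permits zero violations. We ask by what factor the disturbance can exceed the largest one that admits an RCI set. For every $\alpha\in(0,1)$ and $n\ge4$, we construct a linear system with $n$ states in which this factor is at least $(n-2)/\log_2(8/\alpha)$. Conversely, take a stabilizable system with symmetric convex constraints containing the unit ball, and any controller that keeps the state and input within norm $R$. If $\alpha\le(nR)^{-c_0k}$ for an integer $1\le k\le n$, the factor is at most $35(n/k)\sqrt{1+m/k}$. Here $c_0$ is an absolute constant, and $m$ counts the very lightly damped poles of the LQR closed loop. For such $\alpha$ and $m=O(k)$, the order $1+n/\log(1/\alpha)$ can therefore be exceeded by at most a factor $O(\log(nR))$.

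## 1. Introduction

Robust Model Predictive Control (MPC) enforces constraints against all disturbances in a given set. This is possible only while the set is small enough for an RCI set to exist. Many applications tolerate occasional violations, which has motivated bounds on their time average.

Korda et al. (2012) enforce such bounds with nested invariant sets. Oldewurtel et al. (2013) and Fleming and Cannon (2017) adapt the constraint tightening online. The disturbance-adaptive MPC (DAD-MPC) of Shi and Jones (2025) guarantees an asymptotic or an all-time bound for every disturbance sequence, provided that an RCI set exists. Their budget therefore lowers the cost, but does not extend the range of tolerable disturbances. Shi et al. (2026) replace the RCI set by a backup controller with a low violation rate, whose existence they assume. This leaves open how much can be gained by giving up invariance.

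The disturbance size at which invariance is lost is studied by Schulze Darup et al. (2016) and Trodden et al. (2025), without a violation budget. The closest quantitative result is that of Boyd and Doyle (1987): the peak gain of a stable scalar system of order $n$ is at most $2n+1$ times its RMS gain. It concerns a fixed linear system and has no dependence on $\alpha$.

This paper makes three contributions.

- We bound the gain in disturbance size for all bounded causal controllers, linear or not, under symmetric convex constraints and for polynomially small $\alpha$ (Theorem 1). The bound does not grow with the time constants or with the numbers of inputs and facets.
- We construct systems that gain a factor of order $n/\log(1/\alpha)$ while meeting the all-time bound (Theorem 2). This matches Theorem 1 up to a logarithm when few poles are very lightly damped.
- We show that the least budget needed to gain a factor $1+\epsilon$ is, over bounded closed loops, of order $\epsilon^{\Theta(n)}$ as $\epsilon\to0$.

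**Notation:** $x(j)$ is the $j$-th entry of $x$, $\|\cdot\|$ is the Euclidean norm, and $y_+=\max(y,0)$. The symbol $*$ denotes convolution. We write $X\lesssim Y$ if $X\le(nR)^cY$ for an absolute constant $c$.

## 2. Problem Statement

The plant is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,\quad w_t\in\mathbb W, \tag{1}$$
with state constraint $\mathcal X$. Put $z_t=(x_t,u_t)$ and $\mathcal Z=\mathcal X\times\mathcal U$.

**Assumption 1.** The pair $(A,B)$ is stabilizable and $n\ge2$. The set $\mathbb W$ is a compact polytope containing $0$. The set $\mathcal Z$ is closed, convex, symmetric about $0$, and contains the unit ball.

The gauge $|z|_{\mathcal Z}=\inf\{c>0:z\in c\mathcal Z\}$ is then a seminorm, and $|z|_{\mathcal Z}\le\|z\|$.

Let $v_t=1$ if $x_t\notin\mathcal X$, and $v_t=0$ otherwise. For $\alpha\in(0,1)$, the asymptotic and the robust violation bounds are
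$$\limsup_{t\to\infty}\frac1t\sum_{i=1}^tv_i\le\alpha, \tag{2}$$
$$\frac1t\sum_{i=1}^tv_i\le\alpha\quad\text{for all }t\ge1. \tag{3}$$

A controller starts from a fixed $x_0$ and chooses $u_t\in\mathcal U$ as any function of $x_0,\dots,x_t$. For $R\ge1$, it is *$(\alpha,R)$-admissible* if, for every disturbance sequence, (2) holds and $\|z_t\|\le R$ for all $t$.

An RCI set for $\mathbb W$ is a nonempty set $\mathcal S\subseteq\mathcal X$ such that each $x\in\mathcal S$ has an input $u\in\mathcal U$ with $Ax+Bu+\mathbb W\subseteq\mathcal S$. Its existence is equivalent to that of the set $\mathcal S_1$ in Assumption 2 of Shi and Jones (2025), by taking $\mathcal S=\mathcal S_1\cap\mathcal X$. We study the *enlargement factor*
$$\gamma^\star=\inf\{\gamma>0:\ \text{an RCI set exists for }\mathbb W/\gamma\}.$$
DAD-MPC needs $\gamma^\star\le1$. The question is how large $\gamma^\star$ can be when an admissible controller exists.

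Finally, let $K$ be the Linear Quadratic Regulator (LQR) gain for the stage cost $\|z\|^2$, and let $A_K=A+BK$. An eigenvalue $\lambda$ of $A_K$ is *resonant* if $|1-\lambda|>nR(1-|\lambda|)$. Roughly, its damping ratio is then below $1/(nR)$. Let $m\le n$ be the number of resonant eigenvalues.

## 3. A Limit for All Bounded Controllers

Section 3.1 states the bound. Section 3.2 expresses trajectories through scalar exponential filters. Section 3.3 turns the long-run bound (2) into a bound on short windows, across a limited range of time scales. Section 3.4 combines about $n/k$ such ranges.

### 3.1 Bound on the enlargement factor

**Theorem 1.** There is an absolute constant $c_0$ with the following property. Let Assumption 1 hold, and suppose that an $(\alpha,R)$-admissible controller exists.

I. If $k\in\{1,\dots,n\}$ and $\alpha\le(nR)^{-c_0k}$, then
$$\gamma^\star\le35\,\frac nk\sqrt{1+\frac mk}.$$

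II. If $\epsilon\in(0,1]$ and $\alpha\le(\epsilon/(nR))^{c_0n}$, then $\gamma^\star\le1+\epsilon$.

The proof uses Lemmas 1–3. Throughout, we fix an admissible controller and an integer $b\ge(nR)^{c_1}$, where $c_1$ is a sufficiently large absolute constant.

### 3.2 Representation by exponential filters

Let $P$ be the LQR Riccati matrix, $E=(I+B^\top PB)^{-1/2}$ and $C=[I;K]$. Write $u_t=Kx_t+Eq_t$ and $a_t=(w_{t-1},q_t)$, with $w_{-1}=0$. Then
$$z_t=CA_K^tx_0+\sum_{j=0}^th_ja_{t-j},\qquad h_j=[\,CA_K^j\ \ g_j\,], \tag{4}$$
where $g$ is the impulse response from $q$ to $z$. Conversely, $h*a$ obeys the dynamics in (1) for every bounded two-sided sequence $a$.

The *poles* are the eigenvalues of $A_K$, with multiplicity, and one extra pole at $0$. Put $\eta_\lambda=1-|\lambda|$ and $\hat h(\zeta)=\sum_jh_j\zeta^{-j-1}$, extended as a rational function. The next proof uses a standard contour technique for rational functions; compare Dyn'kin (1997).

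**Lemma 1.** There is $\bar q\lesssim1$ such that, in closed loop, $a_t\in\mathcal A:=\mathbb W\times\{\|q\|\le\bar q\}$ for all $t$. There is also a contour $\Gamma$ in the open unit disc with
$$h_j=\frac1{2\pi \mathrm i}\int_\Gamma\zeta^j\hat h(\zeta)\,d\zeta,\qquad \sup_{\zeta\in\Gamma,\ a\in\mathcal A}\|\hat h(\zeta)a\|\lesssim1,\qquad\int_\Gamma\frac{|d\zeta|}{1-|\zeta|}\lesssim1. \tag{5}$$
Each $\zeta\in\Gamma$ has an associated pole $\lambda$ with
$$|\zeta-\lambda|\lesssim\eta_\lambda\lesssim1-|\zeta|. \tag{6}$$

*Proof.* Let $p=n+1$, and let $\Gamma$ be the boundary of the union, over all poles, of the discs
$$|\zeta-\lambda|<\left(1-\tfrac1{2p}\right)|1-\bar\lambda\zeta|.$$
On the circle belonging to $\lambda$, the identity $|1-\bar\lambda\zeta|^2-|\zeta-\lambda|^2=(1-|\lambda|^2)(1-|\zeta|^2)$ gives
$$|1-\bar\lambda\zeta|^2\le8p\,\eta_\lambda(1-|\zeta|).$$
Since $|1-\bar\lambda\zeta|\ge\max(\eta_\lambda,1-|\zeta|)$, both inequalities in (6) hold with constant $8p$. The circle has length at most $16\pi p\eta_\lambda$, which proves the last bound in (5). The first formula in (5) is Cauchy's theorem.

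The Blaschke product whose zeros are the poles has modulus at least $(1-\frac1{2p})^p\ge\frac12$ on $\Gamma$, and it cancels the poles of $\hat h$. The maximum principle yields
$$\sup_\Gamma\|\hat h(\zeta)a\|\le2\sup_{|\zeta|=1}\|\hat h(\zeta)a\|. \tag{7}$$

Without disturbances, the Riccati equation gives
$$\|z_t\|^2+x_{t+1}^\top Px_{t+1}=x_t^\top Px_t+\|q_t\|^2.$$
Thus $(x_0,q)\mapsto z$ is an isometry into $\ell_2$ when $x_0$ is measured by $P$. In particular, $\|\hat h(\zeta)(0,q)\|=\|q\|$ on the unit circle. By (7) and the contour formula, $\sum_j\|g_j\|\lesssim1$.

The isometry also makes $g$ orthogonal to its own shifts and to every free response. Hence $q_t=\sum_{j\ge0}g_j^\top z_{t+j}$ on any bounded trajectory with $w_t=w_{t+1}=\dots=0$. Since $q_t$ does not depend on these disturbances, $\|q_t\|\le\bar q:=R\sum_j\|g_j\|$ on every closed-loop trajectory.

Letting $t\to\infty$ in (4) now shows that $\|\sum_jc_jCA_K^jw\|\lesssim1$ for all $w\in\mathbb W$ and all $c_j\in[0,1]$. Splitting $\zeta^{-j-1}$ into the positive and negative parts of its real and imaginary parts gives $\|\hat h(\zeta)(w,0)\|\lesssim1$ for $|\zeta|=1$. Inequality (7) completes the proof. ∎

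### 3.3 From long-run averages to short windows

The *scale* of a pole $\lambda$ is the largest power of $b$ not exceeding $1/\eta_\lambda$. For $\lambda\ne0$, its *phase* is $\mu=\lambda/|\lambda|$.

Divide the unit circle into $b$ equal arcs. Colour each integer $t$ by the list of arcs containing $\mu^t$, one for each phase. There are at most $b^n$ colours. Let $M(T)$ be the largest number of integers of one colour among any $T$ consecutive integers. For $T$ a power of $b$, define
$$\Theta(T)=4\,\#\{\text{distinct pole scales in }(1,T]\}+\log_b\frac T{M(T)}.$$
We have $T/b^n\le M(T)\le T$ and $M(T)\le M(bT)\le bM(T)$. Therefore
$$0\le\Theta(T)\le5n,\qquad0\le\Theta(bT)-\Theta(T)\le5. \tag{8}$$

**Lemma 2.** Let $T<N$ be powers of $b$, and put $\delta=R\alpha\,b^{7+\Theta(N)-\Theta(T)}$. There are a fixed past $a_t\in\mathcal A$, $t<0$, and a causal rule choosing $\|q_t\|\le\bar q$ for $0\le t<N$, with the following property. For all disturbances, $z=h*a$ satisfies
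$$|z_t|_{\mathcal Z}\le1+2\varepsilon_b+e_t,\qquad0\le t<N.$$
Here $\varepsilon_b\lesssim1/b$ and $0\le e_t\le R$, and the mean of $e_t$ over any $T$ consecutive times is at most $2\delta$.

The idea is to replay the fast parts of a harmful disturbance history many times, in a way that the slower modes barely notice. The admissible controller must cope with almost all replays, and we average its responses.

*Proof.* Consider the tree of words of length less than $N$ over the vertices of $\mathbb W$. A node $\nu$ has depth $|\nu|$ and $j$-th ancestor $\nu^j$. Its last letter is $w(\nu)$, taken as $0$ at the root. Fix any probability distribution $\beta$ on the nodes.

*Step 1: a schedule of near-periods.* Let $T=T_0<\dots<T_L=N$ list $T$, $N$ and the pole scales between them. Put $H_\ell=b^2T_\ell$.

For $1\le\ell\le L$, take $M(T_\ell)$ integers of one colour among $T_\ell$ consecutive integers. Thin them greedily until they are at least $2H_{\ell-1}$ apart, and translate them into $[0,T_\ell)$. The resulting set $\mathcal D_\ell$ has at least $M(T_\ell)/(2b^2M(T_{\ell-1}))$ elements. With $r_0=1$ and $r_\ell=r_{\ell-1}|\mathcal D_\ell|$,
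$$r_L\ge\frac{M(N)}{(2b^2)^LM(T)}. \tag{9}$$

Write each integer as $i=\sum_{\ell=1}^{L+1}i_\ell r_{\ell-1}$, with digits $0\le i_\ell<|\mathcal D_\ell|$ for $\ell\le L$. List $\mathcal D_\ell$ in increasing order as $\mathcal D_\ell[0],\mathcal D_\ell[1],\dots$, and set
$$s_i=2H_Li_{L+1}+\sum_{\ell=1}^L\mathcal D_\ell[i_\ell].$$
An *$\ell$-block* is the set of indices with a given value of $\lfloor i/r_\ell\rfloor$. Since $T_1+\dots+T_\ell<2T_\ell$, comparing digits gives:

- **S1:** $s_{i+r_\ell}-s_i\ge H_\ell$ for $0\le\ell\le L$, and $s_{i+r_L}-s_i=2H_L$.
- **S2:** If $i,i'$ lie in one $\ell$-block, then $|s_{i'}-s_i|<2T_\ell$, and $|\mu^{s_{i'}-s_i}-1|\le2\pi L/b$ for every phase $\mu$.

*Step 2: a stationary disturbance.* A random cycle of type $\ell\in\{0,\dots,L\}$ is formed as follows. Draw $\nu\sim\beta$ and walk towards the root. At each non-root node, stop with probability $1/H_\ell$ if $\ell<L$, and with probability $0$ if $\ell=L$. Always stop at the root. After stopping, jump back to $\nu$.

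If the cycle has $c$ nodes, mark its jump with the type $\ell$ and the increment $\iota=r_\ell\lceil c/H_\ell\rceil$. Since $\mathbb Ec\le H_\ell$, we have $\mathbb E\iota\le2r_\ell$.

Give the cycles of type $\ell$ total mass $b^\ell/r_\ell$, and add all types. The result is a circulation; let $\phi(\nu)$ be its mass through $\nu$. The *node chain* leaves each node along an edge chosen in proportion to its mass, so $\phi$ is invariant. At a non-root node, a jump of type at least $\ell$ has probability at most $1/H_\ell$, and probability $0$ if $\ell=L$.

Attach a counter $i$ to this chain. A move to the parent takes one time unit. A jump replaces $i$ by $i+\iota$ and takes $s_{i+\iota}-s_i-(c-1)$ time units, passing through idle states. This duration is at least $1$ by S1. Between any two visits to nodes,
$$\text{elapsed time}=\text{decrease in depth}+\text{increase in }s_i. \tag{10}$$

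With $i$ taken modulo $r_L$, this defines a finite Markov chain $\omega_t$. Spreading the node and edge masses uniformly over the counter gives an invariant measure. Averaged over $i$, a cycle lasts $2H_L\iota/r_L$ time units. The total mass $Z$ of the invariant measure is thus at most $8b^LH_L/r_L$. By (9),
$$\frac{2Z}T\le b^{4L+3}\,\frac{N\,M(T)}{T\,M(N)}\le b^{7+\Theta(N)-\Theta(T)}. \tag{11}$$

Run the stationary chain backwards, $\Omega_t=\omega_{-t}$. Drive the plant with $w_{t-1}=w(\nu)$ when $\Omega_t$ is at node $\nu$, and with $w_{t-1}=0$ when it is idle.

*Step 3: averaging the controller.* Along a subsequence of $t$, the limit
$$\bar a(\omega)=\lim_t\frac1t\sum_{t'=1}^t\mathbb E[a_{t'}\mid\Omega_{t'}=\omega]\in\mathcal A$$
exists for every state of positive probability. By causality, $a_t$ is a function of $\Omega_1,\dots,\Omega_t$. Given $\Omega_t$, it is therefore independent of later states.

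Let $\mathbb E_\nu$ refer to the chain $\omega_t$ started at $\nu$ with a uniform counter. By (4), the limiting mean of $z_t$ during visits to $\nu$ is
$$\hat z(\nu)=\mathbb E_\nu\sum_{t\ge0}h_t\,\bar a(\omega_t),\qquad\|\hat z(\nu)\|\le R.$$
Put $e(\nu)=(|\hat z(\nu)|_{\mathcal Z}-1)_+$. Jensen's inequality, Fatou's lemma and (2) give $\sum_\nu\phi(\nu)e(\nu)\le ZR\alpha$.

For $j\le\min(T-1,|\nu|)$, a cycle of type $0$ from $\nu$ reaches $\nu^j$ with probability at least $\frac12$. These cycles have total mass $1$, so (11) yields
$$\sum_\nu\beta(\nu)\,\frac1T\sum_{j\le\min(T-1,|\nu|)}e(\nu^j)\le\delta. \tag{12}$$

Let $a(\nu)$ be the average of $\bar a(\nu,i)$ over $i$. It has the form $(w(\nu),q(\nu))$, which defines a causal rule $q$. Where $\phi(\nu)=0$, set $q(\nu)=0$ and $\hat z(\nu)=0$. Take the fixed past $a_{-j}=\mathbb E_{\rm root}\,\bar a(\omega_j)$. Let $z(\nu)$ be the resulting value of $h*a$ at $\nu$.

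*Step 4: $z$ is close to $\hat z$.* A jump never leaves the subtree of the current node, and the root is reached almost surely. The chain started at $\nu$ therefore first visits $\nu^1,\nu^2,\dots$ in this order. Let $j+\Delta_j$ be the time of its first visit to $\nu^j$, and put $\Delta_j=\Delta_{|\nu|}$ for $j>|\nu|$.

The increments do not depend on the initial counter, so the counter is uniform at each of these visits. Hence
$$z(\nu)=\mathbb E_\nu\sum_{j\ge0}h_j\,\bar a(\omega_{j+\Delta_j}).$$
For $|\zeta|<1$, the sum of $|\zeta|^t$ over the times not of the form $j+\Delta_j$ equals $\sum_j(|\zeta|^j-|\zeta|^{j+\Delta_j})$. Using (5), with the starting node drawn from $\beta$,
$$\sum_\nu\beta(\nu)\|z(\nu)-\hat z(\nu)\|\lesssim\int_\Gamma\sum_{j\ge0}|\zeta|^j\,\mathbb E|\zeta^{\Delta_j}-1|\;|d\zeta|. \tag{13}$$

Fix $\zeta\in\Gamma$ with associated pole $\lambda$. Let $T_\ell$ be the scale of $\lambda$ clipped to $[T,N]$. Then $1/H_\ell\le\eta_\lambda/b$ if $\ell<L$, and $T_\ell\le1/\eta_\lambda$ if $\ell>0$.

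Let $J$ be the total increment before the first jump of type at least $\ell$. Let $Q$ be the transition kernel of the node chain with those jumps deleted. They land with distribution $\beta$ and have total mass at least $b^\ell/r_\ell$. Thus $\phi\ge\phi Q+(b^\ell/r_\ell)\beta$, and so $\sum_{t\ge0}\beta Q^t\le(r_\ell/b^\ell)\phi$. It follows that
$$\mathbb EJ\le\frac{r_\ell}{b^\ell}\sum_{\ell'<\ell}\frac{b^{\ell'}}{r_{\ell'}}\,2r_{\ell'}\le\frac{4r_\ell}b. \tag{14}$$

Let $i$ be the initial counter. Let $\mathcal G_j$ be the event that both of the following hold:

- $i$ and $i+J$ lie in one $\ell$-block;
- none of the first $j+2T_\ell$ moves is a jump of type at least $\ell$ from a non-root node.

By (14) and the bound on the jump probability, $\Pr(\mathcal G_j^c)\le(6+j\eta_\lambda)/b$.

On $\mathcal G_j$, no jump of type at least $\ell$ precedes the first visit to $\nu^{\min(j,|\nu|)}$. Indeed, by (10) and S2, the first such jump would be among the first $j+2T_\ell$ moves. So $\Delta_j=s_{i'}-s_i$ for some $i'\in[i,i+J]$.

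If $\ell=0$, this means $\Delta_j=0$. If $\ell>0$, S2 gives $|\mu^{\Delta_j}-1|\lesssim1/b$ for the phase $\mu$ of $\lambda$. Moreover, given $J$, each gap between consecutive indices in a block is crossed for at most $J$ of the $r_\ell$ starting positions. Hence
$$\mathbb E[\Delta_j;\mathcal G_j]\le2T_\ell\,\frac{\mathbb EJ}{r_\ell}\le\frac8{b\eta_\lambda}.$$
By (6), $|\zeta^{\Delta_j}-\mu^{\Delta_j}|\le\Delta_j|\zeta-\mu|\lesssim\Delta_j\eta_\lambda$. In all cases, therefore,
$$\mathbb E|\zeta^{\Delta_j}-1|\lesssim(1+j\eta_\lambda)/b.$$
By (5) and (6), the left side of (13) is at most some $\varepsilon_b\lesssim1/b$ that does not depend on $\beta$, $T$ or $N$.

*Step 5: minimax.* Regard the past, the values $q(\nu)$ and the values $\hat z(\nu)$ as free variables, subject to $a_{-j}\in\mathcal A$, $\|q(\nu)\|\le\bar q$ and $\|\hat z(\nu)\|\le R$. This set is convex, and compact in the product topology. The finitely many functions
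$$\frac{\|z(\nu)-\hat z(\nu)\|}{\varepsilon_b}+\frac1{T\delta}\sum_{j\le\min(T-1,|\nu|)}e(\nu^j)$$
are convex and continuous on it. By (12) and Step 4, every $\beta$-average of them can be made at most $2$. The minimax theorem gives one choice that makes all of them at most $2$.

For general disturbances, write each $w_t$ as the mean of an independent random vertex, and average the rule and $e$. This preserves causality and, by convexity, all the bounds. ∎

### 3.4 Combining the time scales

We need averaging filters that pass every slow mode. Let $\mathcal F$ consist of $1$ and the phases of the resonant poles. Fix $1\le k\le n$ and put $\rho=\sqrt{\mathrm e(1+m/k)}$. If $m=0$, a moving average suffices. In general we use the power trick of Barvinok (2002).

**Lemma 3.** For each power $S$ of $b$ there is a real filter $\Lambda^S$ supported on $[0,S)$, with $\Lambda^1$ the unit impulse, such that:

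I. $\sum_j|\Lambda^S_j|\le\rho$, and $|\sum_j\Lambda_j^S\mu^{-j}-1|\le\rho/b$ for all $\mu\in\mathcal F$.

II. If $e_0,\dots,e_{S-1}\in[0,R]$ have mean at most $b^{-2k}$, then $\sum_j|\Lambda_j^S|e_j\le\rho$.

*Proof.* The case $S=1$ is immediate. Otherwise let $r^2=b^{-2k/S}$ and $p_j=(1-r^2)r^{2j}$. These probabilities satisfy $p_j\le b/S$ and $\sum_{j\ge S}p_j=b^{-2k}$.

Let $y_j$ be a combination of $D$ distinct unimodular exponentials $\mu^j$. In the Hardy space $H^2$, the function $\sum_jr^jy_j\zeta^j$ is orthogonal to the Blaschke product $\mathcal B$ with zeros $r\bar\mu$. Pairing it with $1-\overline{\mathcal B(0)}\mathcal B$ gives
$$|y_0|^2\le(1-r^{2D})\sum_jr^{2j}|y_j|^2\le D\sum_jp_j|y_j|^2.$$

If the frequencies of $y$ lie in $\mathcal F$, then $y^k$ has at most $\binom{m+k}k\le\rho^{2k}$ frequencies. Applying the inequality to $y^k$ gives $|y_0|\le\rho\|y\|_{L^{2k}(p)}$.

The set $\mathcal F$ is closed under conjugation. By Hahn–Banach, evaluation at $0$ therefore extends to a real functional $y\mapsto\sum_j\Lambda_jy_j$ of norm at most $\rho$ on $L^{2k}(p)$. Truncate $\Lambda$ to $j<S$. The discarded mass is at most $\rho/b$, which proves I. Part II follows from $\sum_{j<S}p_je_j^{2k}\le b^{1-2k}R^{2k-1}\le1$. ∎

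*Proof of Theorem 1.* I. Take $b=\lceil(nR)^{c_1}\rceil$, and take $c_0$ large enough that $\alpha\le b^{-35k}$.

Let $\bar S\ge b$ be a power of $b$ exceeding every $1/\eta_\lambda$. Starting from $S_0=1$, let $S_{i+1}$ be the largest power of $b$ not exceeding $\bar S$ with $\Theta(S_{i+1})-\Theta(S_i)\le10k$. Stop at $S_G=\bar S$. By (8), each step except the last raises $\Theta$ by at least $5k$. Hence $G+1\le3n/k$. Define
$$\Psi^i=\Lambda^{S_i}-\Lambda^{S_{i+1}}\quad(i<G),\qquad\Psi^G=\Lambda^{S_G}.$$
These filters sum to the unit impulse.

Fix $i$, and put $S=S_{\min(i+1,G)}$. We first show that $\Psi^i*h$ has short memory:
$$\sum_{t\ge b^2S}\ \sup_{a\in\mathcal A}\|(\Psi^i*h)_t\,a\|\lesssim1/b. \tag{15}$$
By (5), it suffices to prove $|\sum_j\Psi^i_j\zeta^{b^2S-j}|\lesssim1/b$ for each $\zeta\in\Gamma$. Let $\lambda$ be the associated pole.

- If $\eta_\lambda>1/(bS)$, then $|\zeta|^{(b^2-1)S}\le1/((b^2-1)S(1-|\zeta|))\lesssim1/b$ by (6).
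- Otherwise $i<G$. By (6) and the definition of resonance, some $\mu\in\mathcal F$ satisfies $|\zeta-\mu|\lesssim\eta_\lambda\le1/(bS)$. Lemma 3.I then gives $|\sum_j\Psi^i_j\zeta^{S-j}|\lesssim1/b$.

This proves (15).

Apply Lemma 2 with $T=S_i$ and $N=b^3S$. By (8), $2\delta\le2R\alpha b^{10k+22}\le b^{-2k}$. Also $2\varepsilon_b\le1$. By Lemma 3, the finite-horizon trajectory satisfies $|(\Psi^i*z)_t|_{\mathcal Z}\le6\rho$ for $S\le t<N$.

Set $w_t=0$ for $t<0$, and restart the rule of Lemma 2 every $N$ steps. Let $a^i$ be the average of the resulting two-sided sequences over the $N$ possible restart offsets.

At any time, the last restart lies at least $b^2S$ steps back for all but a fraction $1/b$ of the offsets. For those offsets, (15) shows that the filtered output differs from its finite-horizon value by $\lesssim1/b$. For the others, its norm is $\lesssim1$ by (5). Thus, for $c_1$ large,
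$$|(\Psi^i*h*a^i)_t|_{\mathcal Z}\le7\rho\quad\text{for all }t.$$

Now let $a=\sum_i\Psi^i*a^i$. All the $a^i$ have the same disturbance component, so $a$ has this component too. Its control component is causal and bounded. Hence $z=h*a$ is a causal response to $w$, with
$$|z_t|_{\mathcal Z}\le\gamma:=7\rho(G+1)\le35\frac nk\sqrt{1+\frac mk}.$$
The points $x_t/\gamma$, over all $t\ge0$ and all disturbance sequences, form an RCI set for $\mathbb W/\gamma$.

II. Use a single filter, the unit impulse, with $S=\bar S$, $T=1$ and $N=b^3S$. Every pole falls under the first case above, so (15) holds. The same averaging over restarts gives, for an absolute constant $c$,
$$\gamma^\star\le1+(nR)^c/b+2R\alpha b^{5n+7}.$$
Take $b=\lceil(nR)^{c_1}/\epsilon\rceil$ and $c_0$ sufficiently large. ∎

**Remark 1.** Some condition linking $\alpha$ and $R$ is necessary. For $\gamma>1$, let
$$x_{t+1}(1)=x_t(1)+x_t(2)+d_t,\qquad x_{t+1}(2)=u_t,\qquad|d_t|\le\gamma.$$
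With $H=\lceil1/\alpha\rceil$, impose $|x(2)|\le1$ and $|x(1)|,|u|\le(H+1)\gamma$. From $x_0=0$, apply $u_t=-x_t(1)$ every $H$ steps, and $u_t=0$ otherwise. Then (2) holds with $R=O(\gamma/\alpha)$. However, a constant disturbance larger than $1$ cannot be held within the constraints, so $\gamma^\star\ge\gamma$.

## 4. A Matching Example

The example is a bank of first-order lags with widely separated time constants. Such pole patterns are also the classical extremal case of the Boyd–Doyle inequality. The point here is that no disturbance can keep the output large for more than an exponentially small fraction of the time.

### 4.1 Construction

For a small $\theta>0$, let $\xi_0=0$ and
$$\xi_{t+1}(j)=(1-\theta^j)\xi_t(j)+\theta^jd_t,\qquad|d_t|\le1,\quad j=1,\dots,n. \tag{16}$$
Define
$$Y_j=\tfrac12(-1)^j\big(\xi(j)-\xi(j+1)\big),\qquad y=\sum_{j=1}^{n-1}Y_j.$$
Take $x=\sqrt n\,\xi$, $\mathcal X=\{|y|\le\sigma\}$ with $\sigma\ge1$, $B=0$ and $\mathcal U=[-1,1]$. Since $|y|\le\|x\|$, Assumption 1 holds. With $u_t=0$, we have $\xi_t\in[-1,1]^n$ and $\|z_t\|\le R:=n$. All eigenvalues lie in $(0,1)$, so $m=0$.

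**Theorem 2.** Let $n\ge4$ and $\alpha\in(0,1)$. In each case below, $\sigma$ and $\theta$ can be chosen so that the robust bound (3) holds for every disturbance sequence.

I. For any $\alpha$, with $\gamma^\star\ge(n-2)/\log_2(8/\alpha)$.

II. For $0<\epsilon\le\frac12$ and $\alpha\ge \mathrm e^n\epsilon^{n-3}$, with $\gamma^\star\ge1+\epsilon$.

The proof uses a martingale lemma. Its two parts follow the classical arguments of John and Nirenberg (1961) and Dubins (1962).

**Lemma 4.** Let $\xi$ be a random point of $[-1,1]^n$. Suppose that, for some $J\in\{0,\dots,n\}$, the sequence $\xi(J),\xi(J-1),\dots,\xi(1)$ is a martingale and $\xi(j)=0$ for $j\ge J+2$. Then, for integers $i\ge1$ and $\epsilon\in(0,1)$,
$$\Pr(|y|\ge2i+1)\le4^{-i},\qquad\Pr\big(|y|\ge(1-\epsilon)(n-1)\big)\le2\mathrm e^{n-1}\epsilon^{n-3}.$$

*Proof.* Discard $Y_J$ and $Y_{J+1}$, where present. In decreasing order of $j$, the remaining terms are martingale differences bounded by $1$. At any stopping time, the conditional variance of their remaining sum is at most $\frac14$.

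By Kolmogorov's inequality, each further move of the partial sums by at least $1$ has conditional probability at most $\frac14$. Each such move has size less than $2$. The event $|y|\ge2i+1$ requires the retained sum to reach $2i-1$ in modulus, and hence requires $i$ moves. This proves the first bound.

A nonzero retained term has the form $X-X'$, where $X\in[0,1]$ has conditional mean $X'$. For $0\le s<1$, the event $X-X'\ge1-s$ forces $X'\le s$. By Markov's inequality, its conditional probability is at most $X'/(X'+1-s)\le s$. So the retained variables $1-Y_j$ stochastically dominate independent uniform variables on $[0,1]$.

At least $n-3$ terms are retained, and every $1-Y_j$ is nonnegative. Hence
$$\Pr\big(y\ge(1-\epsilon)(n-1)\big)\le\frac{(\epsilon(n-1))^{n-3}}{(n-3)!}\le \mathrm e^{n-1}\epsilon^{n-3}.$$
The same argument applies to $-y$. ∎

*Proof of Theorem 2.* For I, take $\sigma=2i+1$, where $i$ is the least integer with $4^{-i}<\alpha$. Then $\sigma\le\log_2(8/\alpha)$. For II, take $\sigma=(1-\epsilon)(n-1)$.

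We first bound $\gamma^\star$. From any state, apply $d=0$ until $\xi\in[-1,1]^n$. Then, for $j=n,\dots,1$ in turn, hold $d=(-1)^j$ for $\lceil\theta^{-j-1/2}\rceil$ steps. As $\theta\to0$, stage $j$ brings $\xi(j)$ within $o(1)$ of $(-1)^j$, and the later stages move it by $O(\theta^{1/2})$. So $y$ reaches $n-1-o(1)$. By scaling,
$$\gamma^\star\ge\frac{n-1-o(1)}\sigma,$$
which gives both claims for small $\theta$.

Suppose next that (3) fails along a sequence $\theta\to0$, at times $t=t_\theta$. Sample $(d_{t'},\xi_{t'})$ at a uniformly random $t'\in\{1,\dots,t\}$. Pass to a subsequence along which this law converges weakly and every $t\theta^j$ converges in $[0,\infty]$. The limit law satisfies $\Pr(|y|\ge\sigma)\ge\alpha$.

Let $J$ be the largest index with $t\theta^J\to\infty$, or $0$ if there is none. For $j\ge J+2$ we have $t\theta^j\to0$, so $\xi(j)=0$ in the limit.

For $j\le J$ and any polynomial $\varphi$ in $\xi(j),\dots,\xi(n)$, equation (16) gives
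$$\varphi(\xi_{t'+1})-\varphi(\xi_{t'})=\theta^j\,\partial_j\varphi(\xi_{t'})\,\big(d_{t'}-\xi_{t'}(j)\big)+O(\theta^{j+1}).$$
Summing over $t'$ and dividing by $t\theta^j$ yields $\mathbb E[\partial_j\varphi\cdot(d-\xi(j))]=0$ in the limit. Every polynomial in these variables is such a derivative, so
$$\xi(j)=\mathbb E[d\mid\xi(j),\dots,\xi(n)].$$
Thus $\xi(J),\dots,\xi(1)$ is a martingale. Lemma 4 gives $\Pr(|y|\ge\sigma)<\alpha$, a contradiction. ∎

### 4.2 Comparison of the bounds

At $\alpha=5\%$, the construction has $\sigma=7$. Both guarantees of DAD-MPC then hold for a disturbance at least $(n-2)/7$ times the largest one allowed by its invariance assumption.

Now take $n\ge4$, $R=n$ and $\alpha\le n^{-2c_0}$, and use the largest admissible $k$ in Theorem 1.I. Over all systems with $m=0$ that satisfy Assumption 1 and have an admissible controller,
$$\frac{n-2}{\log_2(8/\alpha)}\ \le\ \sup\gamma^\star\ \le\ c\left(1+\frac{n\log n}{\log(1/\alpha)}\right),$$
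with an absolute constant $c$. Without any restriction on $m$, the upper bound holds with the bracket raised to the power $3/2$.

For $\epsilon\le\frac12$ and unrestricted $m$, the least budget that allows $\gamma^\star\ge1+\epsilon$ lies between $(\epsilon/(2n^2))^{c_0n}$ and $\mathrm e^n\epsilon^{n-3}$.

## 5. Conclusion

The invariance assumption of DAD-MPC can understate the tolerable disturbance by a factor of order $n/\log(1/\alpha)$. Under symmetric convex constraints, for polynomially small $\alpha$ and few resonant poles, no bounded controller gains more than $O(\log(nR))$ times $1+n/\log(1/\alpha)$.

The constant $c_0$ is large, so Theorem 1 describes scaling and is not a numerical design rule. It concerns guarantees for all disturbance sequences, and says nothing about guarantees for i.i.d. disturbances alone. We do not know whether the logarithm or the factor $\sqrt{1+m/k}$ can be removed.
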